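# Completing low-rank matrices from a random start: SGD dynamics and sample complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze online stochastic gradient descent (SGD) for completing an $n_1\times n_2$ matrix of rank $r$, incoherence $\mu$ and condition number $\kappa$. The model is a product $UV^\top$ of any width $k\ge r$. It is trained from small Gaussian factors with a constant step size, without regularization, projection or rebalancing. We prove that $\widetilde O(\mu rn\kappa^5)$ sampled entries suffice, where $n=\max(n_1,n_2)$ and the accuracy and width enter only through logarithms. For $k\ge n_1+n_2$ the bound improves to $\widetilde O(\mu rn\kappa^3)$. The dependence on $\mu$, $r$ and $n$ is optimal up to logarithmic factors. Earlier guarantees for online SGD require a warm start and at least order $r^2n$ samples. Those for randomly initialized gradient descent require a positive semidefinite target and order $r^9n$ samples. With noisy entries, the last iterate attains the minimax order of error up to factors of $\kappa$ and logarithms. The proof bounds the stochastic Riccati recursion of the Gram matrix in the Loewner order and controls the sampling noise in operator norm.

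## 1 Introduction

We consider the recovery of an unknown rank-$r$ matrix $M\in\mathbb R^{n_1\times n_2}$ from a stream of its entries,
$$y_t=M_{i_tj_t}+\zeta_t,\qquad (i_t,j_t)\sim\mathrm{Unif}([n_1]\times[n_2]),$$
where $\zeta_t$ is centered noise. The estimate is $UV^\top$, where $U\in\mathbb R^{n_1\times k}$ has rows $u_i$ and $V\in\mathbb R^{n_2\times k}$ has rows $v_j$. On receiving $(i,j,y)$, SGD on the squared loss updates two rows simultaneously:
$$u_i\leftarrow u_i+\eta g\,v_j,\qquad v_j\leftarrow v_j+\eta g\,u_i,\qquad g=y-\langle u_i,v_j\rangle.\tag{SGD}$$
Up to weight decay, this is the collaborative filtering algorithm popularized by the Netflix Prize [KBV09]. It is normally run from small random factors, with a width that only guesses at the rank. Existing theory covers three neighboring situations.

- *SGD from a warm start.* Jin, Kakade and Netrapalli [JKN16] proved linear convergence after an offline spectral initialization that uses order $\mu r^2n$ entries. Their rectangular algorithm also rebalances the factors at each step. The analyses in [SL16, ZCZ22] start near the solution as well.
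- *Batch gradient descent from a random start.* For positive semidefinite (PSD) targets, Kim and Chung [KC23] treated rank one. Ma and Fattahi [MF24] treated general rank with $\widetilde O(r^9n)$ entries, for bounded $\mu$ and $\kappa$.
- *Modified stochastic updates.* De Sa, Olukotun and Ré [DOR15] proved global convergence of a variant that reduces to stochastic power iteration. Its sample size is polynomial in the inverse accuracy.

Two questions remain about (SGD) itself.

**Sample complexity from a random start.** Order $\mu rn\log n$ entries are necessary for square matrices [CT10], and nuclear norm minimization nearly attains this bound [Che15]. The standard analyses of unregularized gradient descent lose a factor of $r$ or more, even with spectral initialization [MWCC20, CLL20]. From a random start, the iterates must also pass a sequence of saddle points while remaining incoherent.

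> ***Q1:** Does randomly initialized SGD complete a rectangular matrix, and does it do so with nearly $\mu rn$ samples?*

**Unknown rank.** A model of width $k\gg r$ can interpolate $\widetilde O(\mu rn)$ entries in many ways, and it can fit the noise. Recovery must then come from the dynamics.

> ***Q2:** Are the sample size and the statistical error of SGD governed by the rank of the target, whatever the width of the model?*

### 1.1 Our Contributions

We answer both questions affirmatively (see Table 1).

1. In Section 3 we prove global convergence with $\widetilde O(\mu rn\kappa^5)$ samples at every width $k\ge r$, and with $\widetilde O(\mu rn\kappa^3)$ samples when $k\ge n_1+n_2$. For $k=r$, the iterates converge to $M$ exactly at a linear rate. To our knowledge, this is the first recovery guarantee for (SGD) from a random start.
2. In Section 4 we allow noise of size $\nu$. After $T$ samples, the mean squared error per entry is $\widetilde O(\kappa^3\nu^2rn/T)$ at every width.

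The proof has to overcome three difficulties.

- *Noise in $r$ directions at once.* A Frobenius-norm basin of attraction costs a factor of $r$. We instead trap the Gram matrix below a fixed matrix in the Loewner order, from the first step onward.
- *Imbalance.* Gradient flow conserves $U^\top U-V^\top V$, but SGD does not. The imbalance created while learning strong directions can far exceed the size of the weak directions at that time. We bound its effect with spectral weights that do not depend on that size.
- *Dependence on the initialization.* At $k=r$, the initial overlap with the target is nearly singular, and the noise can overwhelm it. We therefore track an auxiliary frame that starts at the true subspace, and use the randomness of the initialization only at a later time.

| Reference | Method | Start | Target | Width | Samples, up to logarithms |
|---|---|---|---|---|---|
| [JKN16] | online SGD | spectral | PSD; rectangular with rebalancing | $r$ | $\mu r^2n\kappa^4$ |
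| [CLL20] | batch GD | spectral | rectangular | $r$ | $\mu^2r^2n\,\mathrm{poly}(\kappa)$ |
| [KC23] | batch GD | random | PSD, rank one | $1$ | $n\,\mathrm{poly}(\mu)$ |
| [MF24] | batch GD | random | PSD | $\ge r$ | $r^9n\,\mathrm{poly}(\mu,\kappa)$ |
| Theorem 1 | online SGD | random | rectangular | $\ge r$ | $\mu rn\kappa^5$ |
| Theorem 1 | online SGD | random | rectangular | $\ge n_1+n_2$ | $\mu rn\kappa^3$ |

*Table 1: Guarantees for factored gradient methods in noiseless matrix completion.*

### 1.2 Additional Related Works

**Small initialization.** For matrix sensing under restricted isometry, small initialization leads to low-rank solutions [LMZ18, SS21, SSX23]. Entry sampling does not satisfy restricted isometry. The comparison of the first iterates with a linear iteration follows [SS21]. Our symmetrization and our use of the imbalance matrix follow [DHL18, SSX23].

**Stochastic matrix recursions.** Ben Arous, Erdogdu, Vural and Wu [BEVW25] analyze SGD for quadratic networks on Gaussian data. They compare a Riccati recursion with order-preserving ones, and bound the noise relative to a deterministic envelope using the matrix Freedman inequality. We use these two techniques in Proposition 1 and Lemma 5. Representing a subspace as a graph over the target subspace is standard in streaming PCA [AL17, HNW21].

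**Other completion methods.** Landscape results such as [GJZ17] add regularizers for incoherence and balance. The specialized algorithm of [KLLST23] avoids polynomial dependence on $\kappa$. Under incoherence alone it uses $nr^{2+o(1)}$ samples and $nr^{3+o(1)}$ time.

## 2 Background and Problem Setting

### 2.1 Observation Model

**Target.** Let $n_1\le n_2=n$, and let $M=P\Lambda Q^\top$ be a rank-$r$ singular value decomposition. We scale $M$ so that its nonzero singular values lie in $[1/\kappa,1]$. The incoherence $\mu\ge1$ is the smallest number such that
$$\|P^\top e_i\|^2\le \mu r/n_1,\qquad \|Q^\top e_j\|^2\le\mu r/n_2\qquad\text{for all }i,j.$$
Here $\|\cdot\|$ is the Euclidean or operator norm. We write $s_j(\cdot)$ for the $j$th largest singular value.

**Stream.** The triples $(i_t,j_t,\zeta_t)$, $t\ge0$, are i.i.d., with $\mathbb E[\zeta_t\mid i_t,j_t]=0$ and $|\zeta_t|\le\nu$. The basic sample size is
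$$m:=n\cdot\max\{\mu r,\ n_1n_2\nu^2\}.$$
In particular, $m=\mu rn$ whenever $\nu$ is at most the root mean square entry of $M$.

### 2.2 Training Procedure

The entries of $U_0$ and $V_0$ are i.i.d. $\mathcal N(0,\alpha^2)$ and independent of the stream. Fix $k\ge r$, an accuracy $\varepsilon\in(0,1)$ and a number of steps $T$. Set
$$\ell:=\log(nkT/\varepsilon),\qquad L:=\log(1/\alpha).$$
For sufficiently large absolute constants $C_1,C_2$, we assume throughout that
$$L\ge\begin{cases}C_1\kappa\ell,& r\le k<n_1+n_2,\\ C_1\ell,& k\ge n_1+n_2,\end{cases}\qquad T\ge C_2\,m\kappa^3L^2\ell,\qquad \eta=\frac{4\kappa L\,n_1n_2}{T}.\tag{1}$$
The letters $c,C$ denote positive absolute constants.

## 3 Noiseless Entries: Global Convergence

**Theorem 1.** *Let $\nu=0$ and assume (1). With probability at least $1-\varepsilon$, the iterates of (SGD) satisfy the following.*

1. ***Recovery:*** $\|U_TV_T^\top-M\|_F\le\varepsilon$.
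2. ***Implicit regularization:*** *for every $t\le T$, all rows of $U_t$ and $V_t$ have squared norm at most $9\mu r/n_1$, and each factor is within Frobenius distance $\varepsilon$ of a matrix of rank at most $r$.*

*With the smallest admissible $L$, condition (1) can be met with*
$$T=O\Big(\mu rn\,\kappa^5\log^3\frac{nk\kappa}{\varepsilon}\Big)\ \text{ for all }k\ge r,\qquad T=O\Big(\mu rn\,\kappa^3\log^3\frac{nk\kappa}{\varepsilon}\Big)\ \text{ for }k\ge n_1+n_2.$$

**Remark 1.**

- For bounded $\kappa$, the sample size matches the lower bound of [CT10] up to logarithms. This remains true when the model has far more parameters than there are samples.
- A step costs $O(k)$ operations. For $k=O(r)$ and bounded $\mu,\kappa$, the running time is $\widetilde O(nr^2)$.
- We do not claim that the powers of $\kappa$ are optimal. For $k<n_1+n_2$, our bound has one more power than the warm-start bound of [JKN16]. In that range we also need $\alpha$ to be exponentially small in $\kappa$, a type of requirement that appears in [SS21] too.

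At the exact width, a single choice of $\alpha$ and $\eta$ reaches every accuracy.

**Corollary 1.** *Let $\nu=0$ and $k=r$, assume (1), and continue (SGD) with the same step size. With probability at least $1-\varepsilon$,*
$$\|U_tV_t^\top-M\|_F\le\varepsilon\exp\big(-cL(t-T)/T\big)\qquad\text{for all }t\ge T.$$

## 4 Noisy Entries: Statistical Rate

**Theorem 2.** *Assume (1). There is an event $\mathcal E$ of probability at least $1-\varepsilon$ such that*
$$\frac{1}{n_1n_2}\,\mathbb E\Big[\|U_TV_T^\top-M\|_F^2\,\mathbf 1_{\mathcal E}\Big]\le C\kappa^2L\,\frac{\nu^2rn}{T}+\frac{\varepsilon^2}{n_1n_2}.$$

**Remark 2.** The quantity $\nu^2rn/T$ is the usual minimax order for noisy completion at rank $r$ [KLT11]. With the smallest admissible $L$, the width enters only through $\ell$. The bound holds for the last iterate, without averaging or rank truncation.

## 5 Overview of Proof Techniques

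We work with stacked factors. Define
$$W_t=\tfrac1{\sqrt2}\begin{bmatrix}U_t\\V_t\end{bmatrix},\quad \Theta=\tfrac1{\sqrt2}\begin{bmatrix}P\\Q\end{bmatrix},\quad J=\begin{bmatrix}I_{n_1}&0\\0&-I_{n_2}\end{bmatrix},\quad M_+=\Theta\Lambda\Theta^\top,\quad M_-=JM_+J.$$
Then $\Theta^\top\Theta=I$ and $\Theta^\top J\Theta=0$. The *Gram matrix* is $G_t=W_tW_t^\top$ and the *imbalance* is $B_t=W_t^\top JW_t$. Let $\mathbb E_t$ denote expectation given $W_0$ and the first $t$ samples, and put $h=\eta/(n_1n_2)$. Then (SGD) reads
$$W_{t+1}=(I+N_t)W_t,\qquad N_t=\eta g_t\begin{bmatrix}0&e_{i_t}e_{j_t}^\top\\ e_{j_t}e_{i_t}^\top&0\end{bmatrix},$$
where
$$\mathbb E_tN_t=hH_t,\qquad H_t:=M_+-M_--G_t+JG_tJ,\qquad N_tJ=-JN_t.\tag{2}$$
We also set
$$\sigma=1/\kappa,\qquad\delta=\sigma/20,\qquad\omega=m/(n_1n_2),\qquad\vartheta=16/C_2.$$
Thus $\vartheta$ is a small constant. "With high probability" means with failure probability $O(e^{-\ell})$.

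### 5.1 A Barrier in the Loewner Order

Apart from a term proportional to the imbalance, $G_t$ has the Riccati drift $(M_+-M_-)G+G(M_+-M_-)-2G^2$. This drift is concave in the Loewner order. Its tangent at $M_++\delta I$ gives an upper bounding recursion that is linear, contracting and order preserving. That recursion has a deterministic propagator, so the accumulated noise is a matrix martingale.

**Proposition 1.** *With high probability, for all $t\le T$:*

- **(I.1)** $G_t\preceq M_++\delta I$;
- **(I.2)** $\|B_t\|\le\vartheta^{1/2}\sigma$;
- **(I.3)** *every row of $U_t$ and $V_t$ has squared norm at most $9\omega$.*

### 5.2 Tracking an Auxiliary Frame

Let $\Phi_t=(I+N_{t-1})\cdots(I+N_0)$, so that $W_t=\Phi_tW_0$. We apply the same product to the true frame $\Theta$:
$$\Gamma_t=\Theta^\top\Phi_t\Theta,\qquad K_t=\Phi_t\Theta\,\Gamma_t^{-1}=\Theta+Z_t,\qquad\Theta^\top Z_t=0.$$
The iterate splits as
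$$W_t=K_tS_t+Y_t,\qquad S_t:=\Theta^\top W_t\in\mathbb R^{r\times k}.$$
The imbalance acts on the frame through $\Omega_t:=W_t^\top JK_t$. We can control this matrix without any lower bound on $S_t$.

**Proposition 2.** *With high probability, for all $t\le T$, the matrix $\Gamma_t$ is invertible and:*

- **(I.4)** $\|Z_t\Lambda^{1/2}\|^2\le\delta$;
- **(I.5)** $\|\Omega_t\|\le\vartheta^{1/4}\sigma^{1/2}$;
- **(I.6)** $\|Y_t\|_F\le\alpha e^{2\ell+\sigma ht/8}\le e^{-10\ell}$.

### 5.3 Growth and Final Convergence

Up to a negligible error, the iterate now lies in an $r$-dimensional subspace aligned with the target. It remains to show that it grows in all $r$ directions. This is the only step that distinguishes the two ranges of $k$.

**Proposition 3.** *There is an absolute constant $c_0>0$ such that, with high probability, $s_r(S_t)^2\ge c_0\sigma$ for all $3T/4\le t\le T$.*

From then on the error contracts, even if it is still large in Frobenius norm. Write $R_t=M-U_tV_t^\top$.

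**Proposition 4.** *Suppose that $\|U_t\|,\|V_t\|\le3$, that all their rows have squared norm at most $16\omega$, and that*
$$U_t=(P+Z')S+Y',\qquad V_t=(Q+Z'')S+Y'',$$
*where $\|Z'\|,\|Z''\|\le1/3$, $s_r(S)^2\ge c_0\sigma$ and $\|Y'\|_F,\|Y''\|_F\le\rho\le1$. Then*
$$\mathbb E_t\|R_{t+1}\|_F^2\le(1-c\sigma h)\|R_t\|_F^2+Ch(\eta\nu^2nr+\rho^2).$$

Appendix B proves the four propositions, and Appendix C deduces the main results.

## 6 Conclusion

Randomly initialized SGD completes a well-conditioned incoherent matrix from a nearly minimal number of entries. It needs neither the exact rank nor any mechanism to enforce incoherence or balance.

**Beyond one pass and very small initialization.** Our martingale bounds use a fresh entry at every step, so they do not cover several epochs over a fixed sample. We also leave open the optimal power of $\kappa$, and whether polynomially small initialization gives the same sample size when $k<n_1+n_2$.

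## A Preliminaries for Proofs

**Notation and conventions.** The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants that do not depend on $C_1$ or $C_2$. For a matrix, $O(x)$ refers to the operator norm. Since $e^\ell\ge T\ge C_2$, a factor $e^\ell$ absorbs any such constant. We drop time subscripts within a single step.

Put $\gamma=\eta\omega=mh$. Condition (1) gives
$$\sigma hT=4L,\qquad \gamma hT\ell\le\vartheta\sigma,\qquad\gamma\ell^2\le\vartheta\sigma^2,\qquad e^{-\ell}\le h\le\gamma,\qquad\omega\ge1/n.\tag{3}$$
The first identity gives the second inequality in (I.6). By Markov's inequality, with probability at least $1-e^{-\ell}$,
$$\|W_0\|_F\le\alpha e^\ell\le e^{-10\ell}.\tag{4}$$

A random matrix $\Xi_s$ determined by the end of step $s$ is called *regular* if
$$\|\Xi_s\|\lesssim\gamma,\qquad\|\mathbb E_s\Xi_s\Xi_s^\top\|+\|\mathbb E_s\Xi_s^\top\Xi_s\|\lesssim\gamma h.$$
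Multiplication by predictable matrices of norm $O(1)$ preserves regularity. We write $\Xi_s^\circ=\Xi_s-\mathbb E_s\Xi_s$.

**Lemma 1.** *If (I.1) and (I.3) hold at time $s$, then $N_s$ is regular. The matrix $N_s^0$ obtained by replacing $g_s$ with $y_s$ is always regular.*

*Proof.* We have $|M_{ij}|\le\omega$, $|\langle u_i,v_j\rangle|\le9\omega$ and $\nu^2\le\omega/n\le\omega^2$. Hence $\|N\|=\eta|g|\lesssim\gamma$.

The matrix $N^2$ is diagonal. The entry of $\mathbb E_sN^2$ belonging to row $i$ is at most $\eta h(\|R^\top e_i\|^2+n\nu^2)$. By (I.1), $\|U\|,\|V\|\le2$, so
$$\|R^\top e_i\|\le\|M^\top e_i\|+\|Vu_i\|\le7\sqrt\omega.$$
This entry is therefore $O(\gamma h)$. Columns are treated in the same way, and $N^0$ is the case $U=V=0$. ∎

We use the rectangular matrix Freedman inequality [Tro11, Corollary 1.3]. Let $X_s$ be $p\times q$ martingale differences such that, almost surely, $\|X_s\|\le b$ and both $\|\sum\mathbb E_sX_sX_s^\top\|$ and $\|\sum\mathbb E_sX_s^\top X_s\|$ are at most $v$. Then
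$$\mathbb P\Big(\Big\|\sum X_s\Big\|\ge x\Big)\le(p+q)\exp\Big(-\frac{x^2/2}{v+bx/3}\Big).$$

**Lemma 2.** *Let $\mathcal T$ be a stopping time and fix $t\le T$. Suppose that on $\{s<\mathcal T\}$ the matrix $\Xi_s$ is regular, and that predictable matrices $a_s,b_s$ satisfy $\|a_s\|\|b_s\|\le w_s$ for deterministic $w_s$. Suppose all dimensions are at most $2n+k$. Outside an event of probability $e^{-3\ell}$, if $t\le\mathcal T$ then*
$$\Big\|\sum_{s<t}a_s\Xi_s^\circ b_s\Big\|\lesssim\Big(\gamma\ell h\sum_{s<t}w_s^2\Big)^{1/2}+\gamma\ell\max_sw_s\lesssim\sqrt{\vartheta\sigma}\,\max_sw_s.$$

*Proof.* Apply Freedman's inequality to $\mathbf 1_{\{s<\mathcal T\}}a_s\Xi_s^\circ b_s$. The second bound follows from (3). ∎

We apply Lemma 2 only $O(nT)$ times, so all its conclusions hold together with high probability. We also use Ville's inequality: a nonnegative supermartingale ever exceeds $e^\ell$ times its initial value with probability at most $e^{-\ell}$.

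**Lemma 3.** *If $0\preceq D\preceq2I$, then $h\sum_{u\ge0}D(I-hD)^{2u}\preceq0.6\,I$. Moreover,*
$$h\sum_{u\ge0}\|\Lambda^{1/2}(I-h\Lambda)^u\|\lesssim\sigma^{-1/2}.$$

*Proof.* At an eigenvalue $x>0$, the first sum equals $1/(2-hx)$. For $x\in[\sigma,1]$ and $u\ge1$, we have $x^{1/2}(1-hx)^u\le(hu)^{-1/2}e^{-\sigma hu/2}$. So the second sum is at most $h+\int_0^\infty s^{-1/2}e^{-\sigma s/2}\,ds$. ∎

**Lemma 4.** *A standard Gaussian $p\times q$ matrix with $p\le\min(q,2n)$ has $s_p\ge e^{-3\ell}$ with probability at least $1-e^{-\ell}$.*

*Proof.* Keep only $p$ columns. If $s_p\le x$, then some row lies within distance $\sqrt p\,x$ of the span of the others. Each such distance is distributed as $|\mathcal N(0,1)|$, so this has probability at most $p^{3/2}x$. ∎

## B Deferred Proofs for the SGD Dynamics

### B.1 Proof of Proposition 1

Let $\mathcal T_1$ be the first time at which one of (I.1)–(I.3) fails, with $\mathcal T_1=0$ if (4) fails. Work on (4) and on the events of Lemma 2. We show that (I.1)–(I.3) hold at every $t\le\min(T,\mathcal T_1)$, which forces $\mathcal T_1>T$. Put $\beta=\vartheta^{1/2}\sigma$.

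**Imbalance.** Since $N$ anticommutes with $J$,
$$(I+N)J(I+N)=J+NJN.\tag{5}$$
Hence $B_{s+1}=B_s+W^\top NJNW$. The mean of $NJN$ is $O(\gamma h)$, and $NJN/\gamma$ is regular. Lemma 2 gives
$$\|B_t\|\lesssim\|W_0\|^2+\gamma hT+\gamma\lesssim\vartheta\sigma.$$
This is at most $\beta$ for small $\vartheta$.

**Gram matrix.** We have $G_{s+1}=G+NG+GN+NGN$. By (2),
$$HG+GH=(M_+-M_-)G+G(M_+-M_-)-2G^2+JWBW^\top+WBW^\top J.$$
Let $D=M_++M_-+2\delta I$ and $\bar G=M_++\delta I$. By (I.1) and (I.2),
$$JWBW^\top+WBW^\top J\preceq\beta(G+JGJ)\preceq\beta D.$$
Since $(G-\bar G)^2\succeq0$,
$$-2G^2\preceq-2\bar GG-2G\bar G+2\bar G^2.$$
We have $M_+-M_--2\bar G=-D$ and $2\bar G^2=DM_++M_+D+2\delta^2I$. Also $2\delta^2I\preceq\delta D$. Writing $\Delta=G-M_+$, we obtain
$$HG+GH\preceq-D\Delta-\Delta D+(\delta+\beta)D.$$

Set $A=I-hD$. The matrices $\mathbb E_s[NGN]$ and $h^2D\Delta D$ are $O(\gamma h)$. Their sum is at most $h\beta D$ in the Loewner order, because $\gamma\le\vartheta\sigma^2$ and $\beta D\succeq\vartheta^{1/2}\sigma^2I/10$. Therefore
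$$\Delta_{s+1}\preceq A\Delta_sA+h(\delta+2\beta)D+N^\circ G+GN^\circ+(NGN)^\circ.$$
The map $X\mapsto AXA$ preserves the Loewner order, so we may iterate this inequality. With $u=t-1-s$, Lemma 3 gives
$$\Delta_t\preceq\big(\|G_0\|+0.6(\delta+2\beta)\big)I+\sum_{s<t}A^u\big(N_s^\circ G_s+G_sN_s^\circ+(N_sG_sN_s)^\circ\big)A^u.$$

Since $G_s^2\preceq2G_s\preceq2D$,
$$\|G_sA^u\|^2\le2\|DA^{2u}\|\lesssim\min\{1,(hu)^{-1}\}.$$
Moreover, $h\sum_{u\le T}\min\{1,(hu)^{-1}\}\lesssim\ell$. By the first bound of Lemma 2, the terms linear in $N^\circ$ sum to $O(\sqrt{\gamma\ell^2})=O(\vartheta^{1/2}\sigma)$. The remaining terms sum to $O(\gamma)$, since $NGN/\gamma$ is regular. Thus
$$\Delta_t\preceq\big(0.6\,\delta+O(\vartheta^{1/2}\sigma)\big)I\preceq\delta I.$$

**Rows.** Fix $a\in[n_1]$. Let $p=(I-PP^\top)e_a$ and $z_s=U_s^\top p$. Then
$$U_s^\top e_a=U_s^\top PP^\top e_a+z_s.$$
By (I.1), the first term has norm at most $2\sqrt\omega$ for $s\le t$. It suffices to show that $\|z_t\|^2\le\omega$.

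For $s<t$ we have $\|z_s\|\le5\sqrt\omega$. The increment $d_s=z_{s+1}-z_s=\eta g\,p_iv_j$ has norm $O(\gamma\sqrt\omega)$. By Lemma 1 and $\|p\|\le1$,
$$\mathbb E_s\|d_s\|^2\le9\omega\,\mathbb E_s[\eta^2g^2p_i^2]\lesssim\omega\gamma h.$$
Since $M^\top p=0$,
$$\mathbb E_sd_s=hV^\top R^\top p=-hV^\top Vz_s,$$
so $\langle z_s,\mathbb E_sd_s\rangle\le0$. It follows that
$$\omega^{-1}\big(\|z_{s+1}\|^2-\|z_s\|^2\big)=\omega^{-1}\big(2\langle z_s,d_s\rangle+\|d_s\|^2\big)$$
is regular and has conditional mean at most $C\gamma h$. Lemma 2 yields
$$\|z_t\|^2\le\|z_0\|^2+C\omega\big(\gamma hT+\sqrt{\vartheta\sigma}\big)\le\omega.$$
The same argument applies to $V$. ∎

### B.2 Proof of Proposition 2

Let $\mathcal T_2$ be the minimum of $\mathcal T_1$ and the first time at which one of (I.4)–(I.6) fails. Put $\Pi_s=I-K_s\Theta^\top$, so that $\Pi K=0$ and $\Pi W=Y$. For $s<\mathcal T_2$, (I.4) gives $\|Z\|^2\le1/20$. Hence $\|K\|\le2$ and $\|\Pi\|\le3$.

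**Exact recursions.** We have $\Gamma_{s+1}=(I+\Theta^\top NK)\Gamma_s$, and $\|N\|$ is small. So $\Gamma_t$ is invertible for all $t\le\mathcal T_2$. Define
$$\widetilde N=N(I+K\Theta^\top N)^{-1}=(I+NK\Theta^\top)^{-1}N.$$
These two expressions show that $\widetilde N$ is regular. The difference $\widetilde N-N$ has the form $NXN$ with $\|X\|\lesssim1$. By Cauchy–Schwarz, every such matrix has conditional mean $O(\gamma h)$, even if $X$ is random. Hence
$$\mathbb E_s\widetilde N=hH+O(\gamma h).$$
Direct multiplication gives
$$(I+\Theta^\top NK)^{-1}=I-\Theta^\top\widetilde NK,\qquad NK(I+\Theta^\top NK)^{-1}=\widetilde NK.$$
Now $K_{s+1}=(I+N)K(I+\Theta^\top NK)^{-1}$ and $(I+N)K=K(I+\Theta^\top NK)+\Pi NK$. Together with (5), these identities imply
$$Z_{s+1}=Z+\Pi\widetilde NK,\qquad\Omega_{s+1}=\Omega(I-\Theta^\top\widetilde NK)+W^\top NJ\widetilde NK.\tag{6}$$
By (2), $HK=\Theta\Lambda-M_-Z-WW^\top K+JW\Omega$. Therefore
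$$\Theta^\top HK=\Lambda-SW^\top K+\Theta^\top JW\Omega,\qquad\Pi HK=-M_-Z-Z\Lambda-YW^\top K+\Pi JW\Omega.\tag{7}$$

**Consequences of the barrier.** From (I.1), $JGJ\preceq M_-+\delta I$ and $K^\top GK\preceq\Lambda+\delta K^\top K\preceq2\Lambda$. Since $\|(M_-+\delta I)^{1/2}-M_-^{1/2}\|\le\sqrt\delta$, there are matrices $X_s,X_s'$ of norm at most $2$ such that
$$JW=M_-^{1/2}X_s+O(\sqrt\delta),\qquad\|\Theta^\top JW\|\le\sqrt\delta,\qquad W^\top K=X_s'\Lambda^{1/2}.\tag{8}$$

Fix $t\le\min(T,\mathcal T_2)$ and write $u=t-1-s$. We verify (I.4)–(I.6) at time $t$.

**Proof of (I.4).** Combine (6)–(8) with $\|Y\|\le\gamma$ and $h\le\gamma$ to get
$$Z_{s+1}=(I-hM_-)Z_s(I-h\Lambda)+hM_-^{1/2}X_s\Omega_s+hO(\vartheta^{1/4}\sigma)+\Pi\widetilde N^\circ K.$$
Iterate from $Z_0=0$ and multiply on the right by $\Lambda^{1/2}$. The second term contributes
$$h\sum_{s<t}(I-hM_-)^uM_-^{1/2}\,(X_s\Omega_s)\,\Lambda^{1/2}(I-h\Lambda)^u.$$
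For any matrices of compatible sizes,
$$\Big\|\sum a_ux_ub_u\Big\|\le\Big\|\sum a_ua_u^\top\Big\|^{1/2}\,\max_u\|x_u\|\,\Big\|\sum b_u^\top b_u\Big\|^{1/2}.$$
By Lemma 3, this contribution is thus at most $2\max_{s<t}\|\Omega_s\|\le2\vartheta^{1/4}\sqrt\sigma$. The third term contributes $O(\vartheta^{1/4}\sqrt\sigma)$ by Lemma 3. The martingale contributes $O(\sqrt{\vartheta\sigma})$ by Lemma 2. For small $\vartheta$, the total is at most $\sqrt\delta$.

**Proof of (I.5).** The identity $\Omega S=B-W^\top JY$ and (I.2) give $\|\Omega S\|\lesssim\vartheta^{1/2}\sigma$. The matrix $NJ\widetilde N$ is regular with mean $O(\gamma h)$. Hence (6)–(8) give
$$\Omega_{s+1}=\Omega_s(I-h\Lambda)+h(\Omega S)X_s'\Lambda^{1/2}+hO\big(\sqrt\delta\,\|\Omega\|^2+\gamma\big)+\Xi_s^\circ,$$
with $\Xi_s$ regular. Iterating and using Lemmas 2 and 3,
$$\|\Omega_t\|\lesssim\|W_0\|+\frac{\vartheta^{1/2}\sigma}{\sqrt\sigma}+\frac{\vartheta^{1/2}\sigma^{3/2}+\gamma}{\sigma}+\sqrt{\vartheta\sigma}\lesssim\vartheta^{1/2}\sqrt\sigma.$$
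This is at most $\vartheta^{1/4}\sqrt\sigma$ for small $\vartheta$.

**Proof of (I.6).** Let $W_s^\perp$ be the orthogonal projection of $W_s$ onto $(\operatorname{col}K_s)^\perp$, and let $\phi_s=\|W_s^\perp\|_F^2$. The matrix $I+N_s$ maps $\operatorname{col}K_s$ onto $\operatorname{col}K_{s+1}$, so
$$\phi_{s+1}\le\|(I+N_s)W_s^\perp\|_F^2.$$
If $K^\top x=0$, then $\Theta^\top x=-Z^\top x$. By (I.1), $H\preceq M_++\delta I$. With (I.4), this gives
$$x^\top Hx\le\|\Lambda^{1/2}Z^\top x\|^2+\delta\|x\|^2\le2\delta\|x\|^2.$$
Thus, for $s<\mathcal T_2$,
$$\mathbb E_s\phi_{s+1}\le(1+4\delta h+C\gamma h)\phi_s\le e^{\sigma h/4}\phi_s.$$
By Ville's inequality and (4), with high probability $\phi_t\le\alpha^2e^{3\ell+\sigma ht/4}$ for all $t\le\mathcal T_2$. Finally, $Y_t=\Pi_tW_t^\perp$, and $\|\Pi_t\|\le3$ by (I.4) at time $t$. This proves (I.6).

Together with Proposition 1, these bounds show that $\mathcal T_2>T$ with high probability. ∎

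### B.3 Proof of Proposition 3

We prove growth by bounding an approximate inverse of $S_t$.

**Lemma 5.** *Fix $t_0\le T$ and set $a=\alpha^{-1}e^{-4\ell-\sigma ht_0/8}$. Let $F_{t_0}$ be a matrix known at time $t_0$, with $r$ columns and at most $k$ rows. Define*
$$F_{s+1}=F_s(I+\Theta^\top N_sK_s)^{-1}.$$
*There is an absolute constant $C_3$ such that the following holds with high probability. If $\|F_{t_0}\|\le a$ and $\|F_{t_0}S_{t_0}\|\le1$, then for all $t_0\le t\le T$,*
$$\|F_t\|\le f_t:=2ae^{-\sigma h(t-t_0)/2}+C_3\sigma^{-1/2},\qquad\|F_tS_t-F_{t_0}S_{t_0}\|\le\tfrac12.$$

*Proof.* Stop at $t_0$ if the hypotheses fail. Otherwise stop at $\mathcal T_2$ or at the first violation of $\|F_s\|\le f_s$, whichever comes first. Assume the hypotheses, and let $t\le T$ be at most this stopping time.

Since $S_{s+1}=(I+\Theta^\top NK)S_s+\Theta^\top NY_s$,
$$F_{s+1}S_{s+1}-F_sS_s=F_{s+1}\Theta^\top N_sY_s.$$
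By (I.6), for $s<t$ this increment has norm at most $f_s\|Y_s\|\le3e^{-2\ell}$. There are at most $e^\ell$ increments. This proves the second claim up to time $t$, and in particular $\|F_sS_s\|\le3/2$.

By (7), (8) and (I.5),
$$F_{s+1}=F_s(I-h\Lambda)+h(F_sS_s)X_s'\Lambda^{1/2}+hF_s\,O(\vartheta^{1/4}\sigma)-F_s\Theta^\top\widetilde N^\circ K.$$
With $u=t-1-s$, we have $f_s\|(I-h\Lambda)^u\|\le2f_te^{-\sigma hu/2}$. Iterating and using Lemmas 2 and 3 gives
$$\|F_t\|\le ae^{-\sigma h(t-t_0)}+C'\sigma^{-1/2}+C\vartheta^{1/4}f_t+C\sqrt{\vartheta\sigma}\,f_t,$$
where $C'$ and $C$ do not depend on $C_3$. Take $C_3=2C'$. For small $\vartheta$, the right side is at most $f_t$, so no violation occurs. ∎

Let $\tau=\lceil24\ell/(\sigma h)\rceil$ and $\chi=e^{\sigma h\tau/2}$. Then $24\ell\le\sigma h\tau\le25\ell$.

**Step 1: the product expands.** Apply Lemma 5 with $t_0=0$ and $F_0=\alpha^{-1}e^{-4\ell}I_r$. Its hypotheses follow from (4), and $F_t=\alpha^{-1}e^{-4\ell}\Gamma_t^{-1}$. Hence
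$$\|\Gamma_\tau^{-1}\|\le2/\chi+C_3\alpha e^{4\ell}\sigma^{-1/2}\le3/\chi.$$
It follows that
$$s_r(\Theta^\top\Phi_\tau)\ge s_r(\Gamma_\tau)\ge\chi/3.\tag{9}$$

**Step 2: the initialization has a component in every expanding direction.** We claim that with high probability
$$s_r(S_\tau)\ge\alpha\chi e^{-4\ell}.\tag{10}$$

*Case $k\ge n_1+n_2$.* Lemma 4 gives $s_{n_1+n_2}(W_0)\ge\alpha e^{-3\ell}/\sqrt2$. Since $S_\tau=\Theta^\top\Phi_\tau W_0$, the claim follows from (9).

*Case $k<n_1+n_2$.* Here $L\ge C_1\kappa\ell$. Let $\Phi^0_{t,s}=(I+N^0_{t-1})\cdots(I+N^0_s)$. This product is independent of $W_0$. Lemma 1 and $\|\mathbb EN_s^0\|\le h$ give
$$\mathbb E\|\Phi^0_{t,s}\|_F^2\le2n(1+3h)^{t-s}.$$
By Markov's inequality and a union bound, with high probability
$$\|\Phi^0_{t,s}\|\le b:=e^{3\ell+2h\tau}\le e^{53\kappa\ell}\qquad\text{for all }s\le t\le\tau.$$

The two products are related by
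$$\Phi_t-\Phi^0_{t,0}=\sum_{s<t}\Phi^0_{t,s+1}(N_s-N_s^0)\Phi_s.$$
Here $\|N_s-N_s^0\|\le2\eta\|W_s\|^2$ and $\eta=\gamma/\omega\le n$. If $\|\Phi_s\|\le2b$ for all $s<t\le\tau$, then (4) gives, for $C_1\ge216$,
$$\|\Phi_t-\Phi^0_{t,0}\|\le16nTb^4\alpha^2e^{2\ell}\le\alpha^2e^{216\kappa\ell}\le\alpha.$$
In particular $\|\Phi_t\|\le2b$. By induction, the bound holds for all $t\le\tau$. Thus (9) implies $s_r(\Theta^\top\Phi^0_{\tau,0})\ge\chi/4$.

Condition on the stream, and write $\Theta^\top\Phi^0_{\tau,0}=AO^\top$, where $A$ is $r\times r$ and $O$ has $r$ orthonormal columns. The matrix $\sqrt2\,O^\top W_0/\alpha$ is standard Gaussian. By Lemma 4, $s_r(O^\top W_0)\ge\alpha e^{-3\ell}/\sqrt2$ with high probability. On the intersection of this event with the preceding ones,
$$s_r(S_\tau)\ge\frac{\chi}{4}\cdot\frac{\alpha e^{-3\ell}}{\sqrt2}-\alpha^2e^\ell\ge\alpha\chi e^{-4\ell}.$$

**Step 3: saturation.** Apply Lemma 5 with $t_0=\tau$ and the pseudoinverse $F_\tau=S_\tau^+$. By (10), $F_\tau S_\tau$ is an orthogonal projection of rank $r$. Since $\sigma h\tau\ge24\ell$,
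$$\|F_\tau\|\le\alpha^{-1}e^{4\ell-\sigma h\tau/2}\le\alpha^{-1}e^{-4\ell-\sigma h\tau/8}.$$
The hypotheses hold, so $s_r(F_tS_t)\ge1/2$ and therefore $s_r(S_t)\ge1/(2f_t)$. For $t\ge3T/4$ we have $\sigma h(t-\tau)\ge3L-25\ell\ge2L$. Hence $f_t\le2+C_3\sigma^{-1/2}$, which proves the proposition with $c_0=(4+2C_3)^{-2}$. ∎

### B.4 Proof of Proposition 4

**One-step expansion.** An update at $(i,j)$ gives
$$R_t-R_{t+1}=\eta g\big(e_i(Vv_j)^\top+(Uu_i)e_j^\top\big)+\eta^2g^2\langle u_i,v_j\rangle e_ie_j^\top.$$
The hypotheses imply $\eta|g|\lesssim\gamma$ and $\|R\|\le10$. Expanding the square and taking expectations,
$$\mathbb E_t\|R_{t+1}\|_F^2\le\|R\|_F^2-2h\big(\|RV\|_F^2+\|U^\top R\|_F^2\big)+C\eta h\sum_{i,j}(R_{ij}^2+\nu^2)\big(\|u_i\|^2+\|v_j\|^2\big).$$
Each factor has bounded operator norm and is within Frobenius distance $1$ of a rank-$r$ matrix. So $\|U\|_F^2+\|V\|_F^2\lesssim r$, and the last term is at most
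$$C\gamma h\|R\|_F^2+C\eta h\nu^2nr.$$

**Gradient lower bound.** Put $\bar U=U-Y'$, $\bar V=V-Y''$ and $\bar R=M-\bar U\bar V^\top$. Both $\bar U$ and $\bar V$ have rank $r$, with $s_r^2\ge\frac49c_0\sigma$. Let $\mathsf P_1$ and $\mathsf P_2$ be the orthogonal projections onto the complements of their column spaces. Then
$$\|\bar R\bar V\|_F^2+\|\bar U^\top\bar R\|_F^2\ge\tfrac49c_0\sigma\big(\|\bar R\|_F^2-\|\mathsf P_1\bar R\mathsf P_2\|_F^2\big).$$
We have $\bar R\mathsf P_2=M\mathsf P_2=PP^\top\bar R\mathsf P_2$ and $\mathsf P_1P=-\mathsf P_1Z'$. Therefore $\|\mathsf P_1\bar R\mathsf P_2\|_F\le\frac13\|\bar R\|_F$.

Removing the bars changes each of $\bar R$, $\bar R\bar V$ and $\bar U^\top\bar R$ by $O(\rho)$ in Frobenius norm. Thus
$$\|RV\|_F^2+\|U^\top R\|_F^2\ge c\sigma\|R\|_F^2-C\rho^2.$$
Substitute this into the expansion and use $\gamma\le\vartheta\sigma$. ∎

## C Proofs for Main Results

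### C.1 Proof of Theorems 1 and 2

Let $t_1=\lceil3T/4\rceil$. For $t\ge t_1$, let $\mathcal E_t$ be the event that $\mathcal T_2>t$ and $s_r(S_s)^2\ge c_0\sigma$ for all $t_1\le s\le t$. These events are adapted and decreasing. By Propositions 1–3, $\mathcal E:=\mathcal E_T$ fails with probability $O(e^{-\ell})$.

On $\mathcal E_t$, the decomposition $W_t=(\Theta+Z_t)S_t+Y_t$ satisfies the hypotheses of Proposition 4. Indeed, $\sqrt2\|Z_t\|\le10^{-1/2}<1/3$, and we may take $\rho=\sqrt2e^{-10\ell}$. So $x_t=\mathbb E[\|R_t\|_F^2\mathbf 1_{\mathcal E_t}]$ satisfies $x_{t_1}\lesssim r$ and
$$x_{t+1}\le(1-c\sigma h)x_t+Ch\big(\eta\nu^2nr+e^{-20\ell}\big).$$
Since $\sigma h(T-t_1)\ge L/2\ge C_1\ell/2$, for large $C_1$ we obtain
$$x_T\le e^{-10\ell}+C\kappa\eta\nu^2nr.$$
Substituting $\eta=4\kappa Ln_1n_2/T$ proves Theorem 2.

If $\nu=0$, Markov's inequality gives $\|R_T\|_F\le e^{-4\ell}$ with high probability. This is the first item of Theorem 1. The second item follows from (I.3) and (I.6). In both theorems, the total failure probability is $O(e^{-\ell})=O(\varepsilon/T)\le\varepsilon$. ∎

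### C.2 Proof of Corollary 1

Work on $\mathcal E\cap\{\|R_T\|_F\le e^{-4\ell}\}$. Let $\mathcal T_3$ be the first $t\ge T$ with $\|W_t-W_T\|_F>e^{-\ell}$.

Since $k=r$, the matrix $S_T$ is invertible. For $T\le t<\mathcal T_3$,
$$W_t=\big(\Theta+Z_T+(Y_T+W_t-W_T)S_T^{-1}\big)S_T.$$
The last term in the parentheses is $O(e^{-\ell}\sqrt\kappa)$. Hence Proposition 4 applies with $S=S_T$ and $\rho=0$. By Ville's inequality, with high probability
$$\|R_t\|_F^2\le e^{-7\ell}e^{-c\sigma h(t-T)}\qquad\text{for all }T\le t\le\mathcal T_3.$$

Before $\mathcal T_3$, each step moves $W_t$ by $O(\eta\|R_t\|_F)$ in Frobenius norm. The total displacement is therefore at most
$$C\eta\,\frac{e^{-7\ell/2}}{\sigma h}=C\kappa n_1n_2\,e^{-7\ell/2}<e^{-\ell}.$$
So $\mathcal T_3=\infty$. Since $\sigma h=4L/T$, the corollary follows. ∎
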